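\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Minimax Bias of a Fixed-Budget Inner Loop in Lower-level Constrained Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Value function methods for stochastic bilevel optimization use an inner loop to keep the bias of the outer gradient small. For nonlinear lower-level constraints, Nie, Li and Wen obtain squared bias $\widetilde O(1/s)$ from $s$ samples and argue that the resulting inner budget cannot be reduced. We determine how far it can be. Consider a smooth, strongly convex lower level in dimension $n\ge2$, with a bounded number of smooth convex constraints, bounded-variance oracles and fixed augmented Lagrangian parameters. Among estimators of the value function gradient that use at most $s$ fresh samples and have variance at most $V\ge C_0/s$, the least worst-case squared bias is, up to constant factors,
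\[
\frac1s\,\min\Big\{1,\ \frac{n}{\min\{s,\log(e+sV)\}}\Big\}.
\]
Thus the order $1/s$ is optimal for all estimators when $n\ge s$, and for estimators of polynomial variance when $n\ge\log s$. With no limit on the variance and $n\le s$, the optimal order is $n/s^2$. The lower bound uses a quadratic objective and one nonlinear constraint. The matching estimator simulates quantum mean estimation with signed weights on ordinary stochastic gradients; we do not bound its running time.
\end{abstract}

\section{Introduction}
We study the lower-level constrained bilevel problem
\begin{equation}
\min_{x\in X}F(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in Y}\{G(x,y): H_i(x,y)\le0,\ i=1,\dots,p\}.
\end{equation}
Here $X\subset\R^m$ and $Y\subset\R^n$ are convex and compact, and $G(x,y)=\EE_{\xi\sim\mathcal D}[g(x,y;\xi)]$ is seen only through samples. Nie, Li and Wen~\cite{NLW} describe the lower level by an augmented Lagrangian and an envelope of its dual function:\footnote{The term $-\gamma_1^2\lambda_i^2$ is absent from Section~2 of~\cite{NLW} but is used in the proofs there. We follow the proofs.}
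\begin{align}
\cL_{\gamma_1}(x,w,\lambda)&=G(x,w)+\frac1{2\gamma_1}\sum_{i=1}^p\big([\gamma_1\lambda_i+H_i(x,w)]_+^2-\gamma_1^2\lambda_i^2\big),\\
E(x,z)&=\max_{\lambda\ge0}\min_{w\in Y}\Big\{\cL_{\gamma_1}(x,w,\lambda)-\frac{\gamma_2}2\|\lambda-z\|^2\Big\}.\label{eq:E}
\end{align}
Their method, SALVF, takes projected stochastic gradient steps on
\[
\Psi(x,y,z)=F(x,y)+c_1\big(G(x,y)-E(x,z)\big)+\frac{c_2}2\sum_{i=1}^p[H_i(x,y)]_+^2 .
\]
Every term of $\nabla\Psi$ other than $\nabla E$ has an unbiased one-sample estimate. For $\nabla E$, an inner loop with $s$ samples gives squared bias $\widetilde O(1/s)$. Remark~3.4 of~\cite{NLW} infers from this upper bound that a biased gradient approach needs order $c_1^2/\epsilon$ lower-level samples per iteration to reach squared gradient norm $\epsilon$. The error considered there includes both noise and bias. Noise can be averaged over iterations, so the real question concerns the bias: \emph{how small can it be made with $s$ samples?}

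Value function methods for constrained lower levels are also developed in~\cite{Jiang,Yao} for exact gradients, and a stochastic method for linear constraints is given in~\cite{PW}. The lower bounds in~\cite{Kwon,Gu,Pan} count all the queries made on an unconstrained stochastic bilevel problem. They do not address the bias of one inner solve.

Bias reduction for stochastic programs usually relies on a random number of samples. Blanchet, Glynn and Pei~\cite{BGP} remove the bias under second-order smoothness and strict complementarity, using an unbounded sample count. Asi et al.~\cite{Asi} estimate a strongly convex minimizer with bias $O(s^{-1/2})$ from $O(\log s)$ samples on average, but order $s$ in the worst case. Zhang, Duchi and Wainwright~\cite{ZDW} show that the empirical minimizer can have bias of order $s^{-1/2}$, which leaves other estimators open. For a function of a coin's mean, minimizing the bias at a fixed sample size is a problem of polynomial approximation; see~\cite{JH}. In dimension $n$, the theorem of Newman and Shapiro~\cite{NS} gives bias $O(n/s)$ for a known Lipschitz function of the mean of a bounded vector. We are not aware of earlier matching bounds in the sample size, dimension and variance.

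\subsection{Main contribution}
Our results hold under the assumptions of Section~\ref{sec:ass}, for estimators that use at most $s$ fresh samples on every run. Given a variance limit $V\in(0,\infty]$, write
\begin{equation}\label{eq:R}
\Lambda=\min\{s,\log(e+sV)\},\qquad \cR(s,n,V)=\frac1s\min\Big\{1,\frac n\Lambda\Big\}.
\end{equation}

\noindent 1. For $n\ge2$, every estimator of $\nabla E$ with variance at most $V$ has worst-case squared bias $\Omega(\cR)$. If $V\ge1$, every such estimator of $E$ has worst-case bias $\Omega(\cR)$ (Theorem~\ref{thm:lower}).

\noindent 2. For $V\ge C_0/s$, we construct an estimator for which both quantities are $O(\cR)$, with no logarithmic loss (Theorem~\ref{thm:upper}). It makes one oracle call per sample.

\noindent 3. Let $N=c_1^2/\epsilon$ be large, $n\ge2$ and $V\ge1$. The least inner budget that makes the squared bias of the $\nabla\Psi$ oracle at most $\epsilon$ is
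\[
\Theta\Big(\min\Big\{N,\ \sqrt{nN}+\frac{nN}{\log(NV)}\Big\}\Big)
\]
(Corollary~\ref{cor:budget}). So the budget of order $N$ in~\cite{NLW} is necessary exactly when $n\gtrsim\min\{N,\log(NV)\}$.

\begin{table}[ht]
\centering
\caption{Estimators that use $O(s)$ samples on every run. The second row concerns the minimizer and the others concern $\nabla E$. The last three rows are minimax rates for $n\ge2$.}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
\hline
&Variance&Squared bias\\ \hline\hline
Inner loop of SALVF~\cite{NLW}&$\widetilde O(1/s)$&$\widetilde O(1/s)$\\ \hline
Truncated multilevel estimator~\cite{Asi}&$O(\log s)$&$O(1/s)$\\ \hline
\textbf{This paper}&$C_0/s$&$\Theta(1/s)$\\ \hline
\textbf{This paper}&$s^{\Theta(1)}$&$\Theta(\min\{1/s,\ n/(s\log s)\})$\\ \hline
\textbf{This paper}&unrestricted&$\Theta(\min\{1/s,\ n/s^2\})$\\ \hline
\end{tabular}
\end{table}

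Several of our tools are borrowed. The lower bound follows the moment matching method of~\cite{LNS,CL}, with one prior given by a Tchakaloff cubature. The upper bound uses the principle that quantum algorithms produce bounded polynomials~\cite{Beals}, from which Drucker and de Wolf~\cite{DW} derived Jackson's theorem. We adapt the scalar mean estimator of Kothari and O'Donnell~\cite{KO}. We also adapt the Fourier sampling of Jordan~\cite{Jordan} and of Cornelissen, Hamoudi and Jerbi~\cite{CHJ}, whose quantum error rate is $\widetilde O(\sqrt n/s)$. Tang~\cite{Tang} combines these two ideas in the quantum setting, and Sidford and Zhang~\cite{SZ} apply quantum mean estimation to stochastic optimization. Sampling from a signed measure is standard; see~\cite{PWB}. Our estimator is classical, and the proofs assume no quantum background.

\subsection{Notation}
The variance of a random vector is the trace of its covariance. Its bias is the norm of the difference between its mean and its target. Logarithms are natural and $\ii=\sqrt{-1}$. The constants $c,C,C_0,C_1$ and those in asymptotic notation depend only on $\gamma_1,\gamma_2$ and the bound $M$ of Section~\ref{sec:ass}. They never depend on $m,n,s$ or $V$.

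\section{A signed-weight value function estimator}
The assumptions of Section~\ref{sec:ass} are in force in this section, and $(x,z)$ is fixed.

\subsection{Reduction to one minimization}
Let $\gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and define
\[
\cL(w)=\cL_\gamma(x,w,z),\qquad \Gamma(w)=\big(\cL_\gamma(x,w,z),\ \nabla_{(x,z)}\cL_\gamma(x,w,z)\big).
\]
\begin{lemma}\label{lem:red}
The function $\cL$ is $\mu$-strongly convex on $Y$ with $\mu=1/M$, and its minimizer $w^*$ satisfies $\Gamma(w^*)=(E(x,z),\nabla E(x,z))$. The diameter of $Y$ is at most $2M^2$. There is a constant $L\ge2\mu$ such that $\|\nabla\cL\|\le L$ and both $\nabla\cL$ and $\Gamma$ are $L$-Lipschitz on $Y$.
\end{lemma}
Replacing $G$ by its average over $q$ fresh samples gives unbiased \emph{batch estimates} of $\nabla\cL(w)$ and $\Gamma(w)$. Their variance is at most $M^2/q$.

\subsection{Mean estimation with signed weights}
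An average of $k$ samples has error of order $k^{-1/2}$. The following rule attaches a possibly negative weight to its estimate. Under the reweighted law, the error has order $\sqrt n/k$.

\begin{proposition}\label{prop:mean}
There is an absolute constant $C$ with the following property. For each integer $k\ge1$ and each $\tau>0$, a randomized rule $\mathrm{SignedMean}(k,\tau)$ maps at most $Ck$ independent samples from a law $Q$ on $\R^n$ to a pair $(W,\hat\theta)\in\R\times\R^n$, such that:

\noindent 1. $|W|\le e^{Ck}$, and $A\mapsto\EE[W\mathbf 1\{\hat\theta\in A\}]$ is a probability measure for every $Q$.

\noindent 2. If $Q$ has mean $\theta$ and variance at most $\tau^2$, then
\[
\EE\big[W\|\hat\theta-\theta\|^2\big]\le C\tau^2n/k^2,\qquad \EE\|\hat\theta-\theta\|^2\le C\tau^2 .
\]
\end{proposition}

\subsection{The weighted inner loop}
Algorithm~\ref{alg} feeds these estimates to projected gradient descent and multiplies the weights. Since the reweighted law is a probability law, the usual analysis of inexact gradient descent applies under it and controls the bias. The unweighted estimate $T_0$ serves as a control variate.

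\begin{algorithm}[ht]
\caption{Signed-weight estimator of $(E(x,z),\nabla E(x,z))$}\label{alg}
\begin{algorithmic}[1]
\State Input: integers $k\ge1$ (degree) and $q\ge1$ (batch size).
\State Set $\eta=\mu/L^2$, $\kappa=\sqrt{1-\mu^2/L^2}$, $J=1+\lceil\log k/\log(1/\kappa)\rceil$ and $\tau=M/\sqrt q$.
\State Obtain $w_0$ from $q$ projected stochastic gradient steps on $\cL$, the $j$th with step size $1/(\mu j)$.
\State Let $T_0$ be a batch estimate of $\Gamma(w_0)$.
\For{$j=1,\dots,J$}
\State Set $k_j=\lceil k\kappa^{(J-j)/2}\rceil$.
\State Apply $\mathrm{SignedMean}(k_j,\tau)$ to independent batch estimates of $\nabla\cL(w_{j-1})$, giving $(W_j,\hat g_j)$.
\State Set $w_j=\mathrm{Proj}_Y(w_{j-1}-\eta\hat g_j)$.
\EndFor
\State Let $T_1$ be a batch estimate of $\Gamma(w_J)$. Output $\hat T=T_0+W_1\cdots W_J\,(T_1-T_0)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}
\subsection{Basic assumptions}\label{sec:ass}
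Fix $\gamma_1,\gamma_2>0$ and $M\ge4$. We use the lower-level assumptions of~\cite{NLW}, with $M$ bounding all their constants. We add noisy function values to the oracle, which our estimator needs only for $E$ itself.

\begin{assumption}\textbf{(Smoothness and convexity)}\label{a1}
The functions $G$ and $H_i$ are continuously differentiable near $X\times Y$. On $X\times Y$, their gradients are $M$-Lipschitz and $\|\nabla G\|,\|\nabla H_i\|,|H_i|\le M$. In the variable $y\in Y$, $G$ is $(1/M)$-strongly convex and each $H_i$ is convex. Also $p\le M$, $z\ge0$ and $\|z\|\le M$.
\end{assumption}

\begin{assumption}\textbf{(Constraint qualifications)}\label{a2}
For each $x\in X$, some $y\in Y$ has $H_i(x,y)\le-1/M$ for all $i$. The gradients in $y$ of the active constraints at $y^*(x)$ are linearly independent, with least singular value at least $1/M$.
\end{assumption}

\begin{assumption}\textbf{(Stochastic oracle)}\label{a3}
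A query at a point of $X\times Y$ draws a fresh $\xi$ and returns $(g,\nabla g)$ at that point. This pair has mean $(G,\nabla G)$ and variance at most $M^2$.
\end{assumption}

Let $\mathcal C_n$ be the class of these instances with $Y\subset\R^n$ and any $m$. An \emph{$s$-sample estimator} knows $X,Y,H,x,z,M,\gamma_1,\gamma_2$. It may be adaptive and randomized, makes at most $s$ queries on every run, and has an integrable output. Recall the rate $\cR$ from~\eqref{eq:R}.

\subsection{Bias analysis}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $n\ge2$, $s\ge1$ and $V\in(0,\infty]$. There is a family in $\mathcal C_n$, with a quadratic objective and one constraint, whose members differ only in the law of $\xi$, such that:

\noindent 1. Every $s$-sample estimator of $\nabla E(x,z)$ with variance at most $V$ on the family has squared bias at least $c\,\cR(s,n,V)$ on some member.

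\noindent 2. If $V\ge1$, every $s$-sample estimator of $E(x,z)$ with variance at most $V$ on the family has bias at least $c\,\cR(s,n,V)$ on some member.

\noindent Both statements hold even if the estimator knows $g$ and observes the samples themselves.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its idea is that the mean of any such estimator is close to a polynomial of degree $O(n+\Lambda)$ in the unknown parameter. A polynomial has the same average over a cube as over the nodes of a suitable cubature. We shape the constraint so that $E$ has a bump at each node and no bump on at least half of the cube.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a3}, there are constants $C_0,C$ such that the following holds for all $n,s\ge1$ and $V\in[C_0/s,\infty]$. Some $s$-sample estimator of $(E(x,z),\nabla E(x,z))$ has mean squared error at most $V$ on every instance. Its bias for $E$ and its squared bias for $\nabla E$ are both at most $C\,\cR(s,n,V)$.
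\end{theorem}

The proof is in Appendices~\ref{app:mean} and~\ref{app:upper}. When $n\le\Lambda$, it runs Algorithm~\ref{alg} with $k$ of order $\Lambda$ and $q$ of order $s/k$.

\begin{remark}
Let $n\ge2$ and $C\le A\le c\sqrt{s/n}$. The two theorems show that reducing the gradient bias from $s^{-1/2}$ to $s^{-1/2}/A$ costs variance $e^{\Theta(nA^2)}/s$. The exponentially large weights in Algorithm~\ref{alg} therefore reflect an unavoidable cost.
\end{remark}

\subsection{Consequences for the inner budget}
If the other terms of $\nabla\Psi$ are estimated without bias, the bias of the $\nabla\Psi$ oracle is $c_1$ times that of the estimator of $\nabla E$. The three corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:budget}
Let $n\ge2$ and $V\in[1,\infty]$, and let $N=c_1^2/\epsilon$ exceed a sufficiently large constant. Let $s^*$ be the least $s$ for which some $s$-sample estimator of $\nabla E$ has variance at most $V$ and squared bias at most $\epsilon/c_1^2$ throughout $\mathcal C_n$. Then
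\[
s^*=\Theta\Big(\min\Big\{N,\ \sqrt{nN}+\frac{nN}{\log(NV)}\Big\}\Big).
\]
\end{corollary}

The stochastic reformulation in~\cite{NLW} uses a set $\mathcal P(\delta)$ of inner solvers $(\hat w,\hat\lambda)$. A solver belongs to it if the expected saddle objective in~\eqref{eq:E}, evaluated at $(\hat w,\hat\lambda)$, is within $\delta$ of $E(x,z)$. That paper attains $\delta=\widetilde O(1/s)$, and this is optimal up to logarithms when $n\ge s$.

\begin{corollary}\label{cor:P}
Let $n\ge2$. If a solver that makes at most $s$ queries belongs to $\mathcal P(\delta)$ for every instance of $\mathcal C_n$, then $\delta\ge c\min\{1/s,n/s^2\}$.
\end{corollary}

For the quadratic objective of our example, the dependence on $n$ comes from the nonlinearity of the constraint.

\begin{corollary}\label{cor:lin}
In Theorem~\ref{thm:upper}, suppose that $g=\frac12\|y\|^2-\langle\xi,y\rangle$, that $H$ is affine in $(x,y)$, and that $Y$ is a ball about the origin with $w^*$ in its interior. Then the bounds for $\nabla E$ hold with $n$ replaced by $p$.
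\end{corollary}

With unrestricted variance, one such linear constraint thus needs only $O(c_1/\sqrt\epsilon)$ inner samples in any dimension. One nonlinear constraint can require $\Omega(c_1^2/\epsilon)$ once $n\ge c_1^2/\epsilon$.

\begin{remark}
The lower bound concerns one inner solve from fresh samples. It does not cover methods that accumulate lower-level information across outer iterations, as in~\cite{Chen}. It restricts the largest sample count of a multilevel estimator, not the average count. The upper bound shortens the inner loop at the expense of variance, and we claim no improvement in the total sample complexity of SALVF.
\end{remark}

\section{A hard example}\label{sec:ex}
Fix integers $1\le d\le k\le s$ with $d\le n-1$, and set
\begin{equation}\label{eq:par}
a=\frac15\sqrt{\frac ks},\qquad \rho=\frac{a\sqrt d}{400k}=\frac1{2000}\sqrt{\frac d{sk}},\qquad \Theta=\Big[-\frac ad,\frac ad\Big]^d .
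\end{equation}
We identify $\R^d$ with the first $d$ coordinates of $\R^{n-1}$. For $\theta\in\Theta$, let $\mathcal D_\theta$ put mass $\frac1{2d}\pm\frac{\theta_i}2$ on $\pm e_i$ for $i\le d$. Its mean is $\theta$, and $\|\theta\|\le a/\sqrt d\le1/5$. Write $y=(u,t)\in\R^{n-1}\times\R$ and take
\[
X=[-1,1],\qquad Y=\{\|u\|\le\tfrac14\}\times[-2,2],\qquad g(x,y;\xi)=\tfrac12\|u\|^2-\langle\xi,u\rangle+\tfrac12(t+1)^2 .
\]
The constraint depends on a nonempty finite set $S\subset\Theta$, which will be the set of cubature nodes. Define
\begin{align*}
\beta(x,u)&=\big[2\rho^2+\rho x-\tfrac12\dist(u,S/5)^2\big]_+,\\
\phi(x,u)&=\min_{x',u'}\big\{\tfrac12(x-x')^2+\tfrac12\|u-u'\|^2+\tfrac12\|u'\|^2+\beta(x',u')\big\},\\
\psi(x,u)&=\phi(x,u)+\tfrac12\|u\|^2 .
\end{align*}
Let $h(x,u)\ge0$ solve $h+\frac{h^2}{2(1+\gamma)}=\psi$. The single constraint is $H(x,y)=h(x,u)-t\le0$. Write $E_\theta$ for the envelope under $\mathcal D_\theta$. We evaluate it at $(x,z)=(0,1)$.

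\begin{lemma}\label{lem:ex}
These instances belong to $\mathcal C_n$. Let
\[
R_0(\theta)=E_\theta(0,1)-\tfrac12+\tfrac15\|\theta\|^2,\qquad R_1(\theta)=\partial_xE_\theta(0,1).
\]
Then $0\le R_0\le\frac32\rho^2$ and $0\le R_1\le\rho$ on $\Theta$. Both upper bounds are attained at every $\theta\in S$. Both functions vanish when $\dist(\theta,S)\ge10\rho$.
\end{lemma}

At the lower-level solution, the constraint is always active with multiplier $1+h\ge1$. So the example satisfies strict complementarity, and its difficulty does not come from a change of active set.

\section{Conclusion}
Under the lower-level assumptions of~\cite{NLW}, with $n\ge2$ and $V\ge C_0/s$, we have found the minimax bias of a fixed-budget estimator of $\nabla E$ up to constants. The squared bias $\widetilde O(1/s)$ of SALVF is optimal up to logarithms among estimators of polynomial variance. A polynomial improvement is possible when $n$ is polynomially smaller than $s$. It requires superpolynomial variance and stops at $n/s^2$.

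\appendix
\section{Analysis on the hard example}\label{app:lower}
\subsection{Properties of the envelope}
\begin{proof}[Proof of Lemma~\ref{lem:red}]
For scalars $\lambda$ and $r$,
\[
\frac1{2\gamma_1}\big([\gamma_1\lambda+r]_+^2-\gamma_1^2\lambda^2\big)=\max_{\nu\ge0}\Big\{\nu r-\frac{\gamma_1}2(\nu-\lambda)^2\Big\}.
\]
So the objective in~\eqref{eq:E} is convex in $w$ and concave in $\lambda$. As $Y$ is compact, we may exchange the minimum and the maximum. For $\nu,z\ge0$,
\[
\min_{\lambda\ge0}\Big\{\frac{\gamma_1}2\|\nu-\lambda\|^2+\frac{\gamma_2}2\|\lambda-z\|^2\Big\}=\frac\gamma2\|\nu-z\|^2,
\]
because the unconstrained minimizer is a convex combination of $\nu$ and $z$. Hence $E(x,z)=\min_{w\in Y}\cL(w)$. The function $\cL$ is $G(x,\cdot)$ plus a convex function, so it is $\mu$-strongly convex. Danskin's theorem gives the formula for $\nabla E$.

With $\nu(w)=[z+H(x,w)/\gamma]_+$, the gradient of $\cL_\gamma$ in $(x,w)$ is $\nabla G+\sum_i\nu_i\nabla H_i$, and its gradient in $z$ is $\gamma(\nu-z)$. All factors are bounded and Lipschitz by Assumption~\ref{a1}, which gives $L$. Finally, $\mu\|y-y'\|\le\|\nabla G(x,y)-\nabla G(x,y')\|\le2M$ on $Y$.
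\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
\emph{The assumptions.} The function $\frac12\|u\|^2+\beta(x,u)$ is the maximum of $\frac12\|u\|^2$ and the affine functions $\langle b,u\rangle-\frac12\|b\|^2+2\rho^2+\rho x$ for $b\in S/5$. It is therefore convex. Its Moreau envelope $\phi$ is convex and nonnegative, with a $1$-Lipschitz gradient. For $|x|\le1$, these properties give
\[
\|\nabla\phi\|^2\le2\phi\le\|u\|^2+4\rho^2+2\rho .
\]
Since $\rho\le1/2000$, we obtain
\begin{equation}\label{eq:gradphi}
\|\nabla\phi(x,u)\|\le\|u\|+1/30 .
\end{equation}
Thus $0\le\psi\le1$ and $\|\nabla\psi\|\le1$ on $X\times Y$. Also $\nabla\psi$ is $2$-Lipschitz and $\psi$ is $1$-strongly convex in $u$.

Write $h=\chi(\psi)$, where $\chi'(r)=(1+2r/(1+\gamma))^{-1/2}\in(0,1]$ and $\chi''=-(\chi')^3/(1+\gamma)$. Along any unit-speed segment in $\{\|u\|\le\frac14\}$, almost everywhere,
\[
h''=\chi'\psi''+\chi''(\psi')^2\ge\chi'\big(1-(\psi')^2\big)\ge0 .
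\]
So $H$ is convex in $y$. Moreover $0\le h\le1$, $\|\nabla h\|\le1$, and $\nabla h$ is $3$-Lipschitz. We have $H\le-1$ at $t=2$ and $\partial_tH=-1$, so Assumption~\ref{a2} holds. Finally, $G$ is $1$-strongly convex and $1$-smooth, $\|\nabla G\|\le4$, and the oracle variance is at most $2$. Any $M\ge4$ is therefore admissible.

\emph{The envelope.} At $z=1$, the terms of $\cL_\gamma$ that involve $t$ are
\[
\tfrac12(t+1)^2+\tfrac1{2\gamma}\big([\gamma+h-t]_+^2-\gamma^2\big).
\]
Their minimum is attained at $t=h/(1+\gamma)\in[0,1]$ and equals $\frac12+h+\frac{h^2}{2(1+\gamma)}=\frac12+\psi$. Hence
\[
E_\theta(x,1)=\tfrac12+\min_{\|u\|\le1/4}\big\{\|u\|^2-\langle\theta,u\rangle+\phi(x,u)\big\}.
\]
The unconstrained minimizer satisfies $2u=\theta-\nabla_u\phi$. By~\eqref{eq:gradphi} it has $\|u\|\le\frac15+\frac1{30}<\frac14$, so the restriction on $u$ can be dropped. Insert the definition of $\phi$ and minimize first over $u$, which gives $u=(\theta+u')/3$. The result is
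\begin{gather*}
E_\theta(x,1)=\tfrac12-\tfrac15\|\theta\|^2+R(x,\theta),\\
R(x,\theta)=\min_{x',u'}\big\{\tfrac12(x-x')^2+\tfrac56\|u'-\theta/5\|^2+\beta(x',u')\big\}.
\end{gather*}
The last objective is strongly convex in $(x',u')$, since $\frac56>\frac12$. At its minimizer, $\partial_xR=x-x'$.

Clearly $R\ge0$, and the choice $(x',u')=(-\rho,\theta/5)$ gives $R(0,\theta)\le\frac32\rho^2$. The function $\beta$ is nondecreasing and $\rho$-Lipschitz in $x$. So is $R$, and hence $0\le\partial_xR\le\rho$.

If $\theta\in S$ and $x=0$, the objective is differentiable at $(-\rho,\theta/5)$ with zero gradient. This point is then the minimizer, so $R=\frac32\rho^2$ and $\partial_xR=\rho$. If $\dist(\theta,S)\ge10\rho$, then $\beta(0,\theta/5)=0$. The minimizer for $x=0$ is then $(0,\theta/5)$, so $R=\partial_xR=0$.
\end{proof}

\subsection{Two priors that estimators cannot separate in mean}
Let $\pi_1$ be the uniform law on $\Theta$.

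\begin{lemma}\label{lem:cub}
There is a law $\pi_0$ on a finite set $S\subset\Theta$ that has the same moments as $\pi_1$ up to total degree $2k$, and for which $\pi_1\{\theta:\dist(\theta,S)<10\rho\}\le\frac12$.
\end{lemma}
\begin{proof}
There are $D=\binom{d+2k}d$ monomials of degree at most $2k$, including the constant. The moment vector of $\pi_1$ lies in the convex hull of a compact subset of $\R^{D-1}$, namely the image of $\Theta$ under the nonconstant monomials. Carath\'eodory's theorem gives $\pi_0$ with $|S|\le D\le(3ek/d)^d$, where we used $d\le k$. The unit ball of $\R^d$ has volume at most $(2\pi e/d)^{d/2}$. So the probability in question is at most
\[
\Big(\frac{3ek}d\cdot10\rho\sqrt{\frac{2\pi e}d}\cdot\frac d{2a}\Big)^d\le\Big(\frac{170\,k\rho}{a\sqrt d}\Big)^d=\Big(\frac{170}{400}\Big)^d\le\frac12 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\hat T$ be a real integrable function of $s$ samples and an independent random seed, with variance at most $V$ under $\mathcal D_0$. Set $\Delta=\sqrt Ve^{-k}$ if $k<s$, and $\Delta=0$ if $k=s$. Then $\theta\mapsto\EE_\theta\hat T$ is within $\Delta$ of a polynomial of degree at most $k$, uniformly on $\Theta$.
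\end{lemma}
\begin{proof}
The density of $\mathcal D_\theta$ with respect to $\mathcal D_0$ is $1+d\langle\theta,\xi\rangle$. With $\Pi_I=\prod_{j\in I}d\langle\theta,\xi_j\rangle$, we therefore have
\[
\EE_\theta\hat T=\sum_{I\subseteq\{1,\dots,s\}}\EE_0[\hat T\,\Pi_I].
\]
The terms with $|I|\le k$ form a polynomial of degree at most $k$. If $k=s$, there are no other terms.

Under $\mathcal D_0$, the $\Pi_I$ with $I\ne\emptyset$ are centered and orthogonal, and $\EE_0\Pi_I^2=(d\|\theta\|^2)^{|I|}\le a^{2|I|}$. By Cauchy--Schwarz, the square of the sum over $|I|>k$ is at most
\[
V\sum_{j>k}\binom sja^{2j}\le V\sum_{j>k}\Big(\frac{ek}{25j}\Big)^j\le V\sum_{j>k}e^{-2j}\le Ve^{-2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\log(e+sV)$ and choose
\[
d=\min\{n-1,s\},\qquad k=\min\big\{s,\max\{d,\lceil30\ell\rceil\}\big\},
\]
with $k=s$ if $V=\infty$. Then $d\le k\le\max\{d,31\Lambda\}$. Either $d=k=s$ or $d\ge n/2$. In both cases,
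\begin{equation}\label{eq:dk}
\frac dk\ge\frac1{62}\min\Big\{1,\frac n\Lambda\Big\},\qquad\text{so}\qquad\rho^2\ge\frac{\cR(s,n,V)}{62\cdot2000^2}.
\end{equation}
Use the family of Section~\ref{sec:ex} with the set $S$ of Lemma~\ref{lem:cub}. By Lemma~\ref{lem:ex},
\[
\int R_1\,d(\pi_0-\pi_1)\ge\frac\rho2,\qquad \int E_\theta(0,1)\,d(\pi_0-\pi_1)\ge\frac34\rho^2 .
\]
The second inequality uses that the priors have equal second moments. By Lemma~\ref{lem:poly}, the mean of a scalar estimator integrates against $\pi_0-\pi_1$ to at most $2\Delta$. So the worst-case bias is at least $\rho/4-\Delta$ for the $x$-component of $\nabla E$, and at least $\frac38\rho^2-\Delta$ for $E$.

If $k=s$, then $\Delta=0$. Otherwise $k\ge30\ell\ge30$ and $sV\le e^{k/30}$, so
\[
\Delta/\rho\le2000\sqrt k\,e^{k/60-k}\le1/8 .
\]
If in addition $V\ge1$, then $s\sqrt V\le sV$, so
\[
\Delta/\rho^2\le2000^2\,k\,e^{k/30-k}\le1/4 .
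\]
The two biases are thus at least $\rho/8$ and $\rho^2/8$. The theorem follows from~\eqref{eq:dk}.
\end{proof}

\section{Analysis on the signed mean estimator}\label{app:mean}
All constants in this appendix are absolute.

\subsection{Experiments of bounded degree}
An \emph{experiment of degree $k$} is a family of probability measures $\mathsf M_Q$ on a Euclidean outcome space, indexed by \emph{all} laws $Q$ on $\R^n$, of the form
\[
\mathsf M_Q(\cdot)=\int K(\xi_1,\dots,\xi_k;\cdot)\,dQ^{\otimes k}.
\]
Here $K$ is a signed kernel whose total variation $\|K\|$ is bounded. The degree can be raised by adding unused arguments.

\begin{lemma}\label{lem:sim}
The kernel can be chosen with $\|K\|\le(2e)^k$. Moreover, $k$ samples from $Q$ can be turned into a pair $(W,O)$ with $|W|\le(2e)^k$ and $\EE[W\mathbf 1\{O\in A\}]=\mathsf M_Q(A)$ for all Borel sets $A$. If one closed set supports every $\mathsf M_Q$, then $O$ lies in that set.
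\end{lemma}
\begin{proof}
Symmetrize $K$ in its $k$ arguments. For nonempty $I\subseteq\{1,\dots,k\}$, let $Q_I$ be the empirical law of $(\xi_j)_{j\in I}$. Then $|I|^k\mathsf M_{Q_I}$ is the sum of $K(\xi_{f(1)},\dots,\xi_{f(k)};\cdot)$ over all maps $f:\{1,\dots,k\}\to I$. Inclusion--exclusion retains only the bijections, so
\[
K(\xi_1,\dots,\xi_k;\cdot)=\frac1{k!}\sum_{I\ne\emptyset}(-1)^{k-|I|}|I|^k\,\mathsf M_{Q_I}.
\]
Hence $K$ has total mass one and $\|K\|\le2^kk^k/k!\le(2e)^k$. Draw $O$ from $|K|/\|K\|$ and set $W=\|K\|\frac{dK}{d|K|}(O)$. The support statement also follows from the displayed formula.
\end{proof}

Experiments compose like ordinary randomized procedures. Suppose we run one of degree $k$, and then one of degree $k'$ that depends measurably on the first outcome $o$. The joint outcome has kernel $K(\boldsymbol\xi;do)K'_o(\boldsymbol\xi';do')$, so it has degree $k+k'$. Applying a measurable map to the outcome preserves the degree. Probabilities of outcomes in the next three lemmas refer to $\mathsf M_Q$.

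\subsection{Scalar means}
The unitary operator and the search in the next proof are adapted from~\cite{KO}.

\begin{lemma}\label{lem:scalar}
For each integer $k\ge1$ there are $D\le Ck$ and a bounded Borel function $\chi_k:\R^D\to\mathbb C$ such that $\Phi_k(Q)=\int\chi_k\,dQ^{\otimes D}$ has the following properties. For every law $Q$ on $\R$, $|\Phi_k(Q)|\le1$. If $Q$ has mean $\theta$ and second moment at most $1$, then $|\Phi_k(Q)-e^{\ii k\theta}|\le1/100$.
\end{lemma}
\begin{proof}
\emph{A coin.} Let $Z$ be a real function of the sample and put $o=(1+\ii Z)/(1-\ii Z)$, so that $|o|=1$. On the complex space $L^2(Q)$ define
\[
Uf=2\EE_Q[of]-of .
\]
This is multiplication by $o$ followed by a reflection, so $U$ is unitary. For an integer $\ell\ge1$, the number $\alpha=\EE_Q[U^\ell1]$ thus has $|\alpha|\le1$ for every $Q$. Expanding $U^\ell$ shows that $\alpha$ is a polynomial of degree at most $\ell+1$ in the numbers $\EE_Q[o^j]$. So a coin with heads probability $(1+\operatorname{Im}\alpha)/2$ is an experiment of degree $\ell+1$.

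Suppose $\varsigma=(\EE_QZ^2)^{1/2}\le1$, and let $b=\EE_QZ$ and $f=1-\ii Z$. Then $Uf=f+2\ii b$. Since $|b|\le\varsigma$,
\[
\|Uf-e^{2\ii b}f\|\le|1+2\ii b-e^{2\ii b}|\,\|f\|+2|b|\,\|1-f\|\le2\sqrt2\,b^2+2|b|\varsigma\le5|b|\varsigma .
\]
Iterating this $\ell$ times and using $\|1-f\|=\varsigma$ gives
\begin{equation}\label{eq:coin}
|\alpha-e^{2\ii\ell b}|\le2\varsigma+5\ell|b|\varsigma .
\end{equation}

\emph{A search.} Let $r_j=(3/4)^j$, and let $J$ be the least integer with $r_J\le1/(400k)$. Start from $\theta_0=0$. At stage $j=0,\dots,J-1$, use the coin with
\[
\ell=\lceil50/r_j\rceil,\qquad Z=(\xi-\theta_j)/(2\ell r_j).
\]
Toss it $100(J-j)+1$ times. Set $\theta_{j+1}=\theta_j+r_j/4$ if heads are the majority, and $\theta_{j+1}=\theta_j-r_j/4$ otherwise. For every $Q$ this is an experiment, of degree at most $C\sum_{j<J}(J-j)/r_j=O(1/r_J)=O(k)$.

Now let $Q$ have mean $\theta$ and second moment at most $1$. Suppose $|\theta-\theta_j|\le r_j$, which is true for $j=0$. Then $\varsigma\le\sqrt2/100$ and $2\ell b=(\theta-\theta_j)/r_j\in[-1,1]$. By~\eqref{eq:coin},
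\[
\big|\operatorname{Im}\alpha-\sin\big((\theta-\theta_j)/r_j\big)\big|\le0.07 .
\]
If $|\theta-\theta_j|\le r_j/2$, either move gives $|\theta-\theta_{j+1}|\le r_{j+1}$. Otherwise the move toward $\theta$ does so. Each toss favors that move with probability at least $0.7$, because $\sin\frac12>0.47$. By Hoeffding's inequality, the probability that some stage fails is at most $\sum_{i\ge1}e^{-8i}\le1/400$.

Let $\Phi_k(Q)$ be the expectation of $e^{\ii k\theta_J}$ in this experiment. It has the required form and modulus at most $1$. Under the moment condition, its distance from $e^{\ii k\theta}$ is at most $kr_J+2/400\le1/100$.
\end{proof}

\subsection{Vector means}
The next step is the Fourier sampling of~\cite{Jordan,CHJ}, carried out with a Gaussian.

\begin{lemma}\label{lem:vec}
For each integer $k\ge1$ there is an experiment of degree $O(k)$ with the following property. If $Q$ has mean $\theta$ and $\EE_Q\|\xi\|^2\le1$, the outcome is within $100\sqrt n/k$ of $\theta$ with probability at least $3/4$.
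\end{lemma}
\begin{proof}
Let $\varphi$ be the standard Gaussian density on $\R^n$, and let $Q_\omega$ be the law of $\langle\omega,\xi\rangle/20$. Let $A_Q$ be the unitary Fourier transform
\[
A_Q(v)=(2\pi)^{-n/2}\int\sqrt{\varphi(\omega)}\,\Phi_k(Q_\omega)\,e^{-\ii\langle\omega,v\rangle}\,d\omega .
\]
Since $|\Phi_k|\le1$, Plancherel's theorem gives $\int|A_Q|^2\le1$ for every $Q$. Draw $v$ from the density $|A_Q|^2$, placing any missing mass at $0$, and output $20v/k$.

To find a kernel, define $A(\boldsymbol\xi;v)$ by the same integral with $\Phi_k(Q_\omega)$ replaced by $\chi_k\big((\langle\omega,\xi_j\rangle/20)_{j\le D}\big)$. For independent blocks $\boldsymbol\xi,\boldsymbol\xi'$ of $D$ samples,
\[
|A_Q(v)|^2=\EE\operatorname{Re}\big[A(\boldsymbol\xi;v)\overline{A(\boldsymbol\xi';v)}\big].
\]
The function in brackets has $L^1(dv)$ norm at most $\sup|\chi_k|^2$. Adding an atom at $0$ to make the total mass one gives a kernel of degree $2D$.

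Suppose now that $\EE_Q\|\xi\|^2\le1$. The second moment of $Q_\omega$ has $\varphi$-average at most $1/400$. So it exceeds $1$ on a set of $\varphi$-measure at most $1/400$. Lemma~\ref{lem:scalar} gives
\[
\int\varphi(\omega)\,\big|\Phi_k(Q_\omega)-e^{\ii k\langle\omega,\theta\rangle/20}\big|^2d\omega\le10^{-4}+\frac4{400}\le0.11^2 .
\]
Let $A^\circ$ be the Fourier transform of $\sqrt{\varphi(\omega)}\,e^{\ii k\langle\omega,\theta\rangle/20}$. Then $\|A_Q-A^\circ\|_{L^2}\le0.11$, and $|A^\circ|^2$ is the density of $N(k\theta/20,I/4)$. By Markov's inequality, this law gives mass at least $0.99$ to the ball of radius $5\sqrt n$ about its mean. So $|A_Q|^2$ gives that ball mass at least $(0.99-0.11)^2>3/4$.
\end{proof}

We use the median trick of~\cite{NY}. Given an odd number of points, consider for each one the smallest closed ball about it that contains more than half of them. The \emph{median} is the first point whose ball is smallest. If more than half of the points lie within $r$ of $\theta$, then the median lies within $3r$ of $\theta$. Indeed, its ball has radius at most $2r$ and contains one of those points.

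\begin{lemma}\label{lem:mse}
For each integer $k\ge1$ there is an experiment of degree $O(k)$ whose outcome always lies in the unit ball. If $Q$ has mean $\theta$ and $\EE_Q\|\xi\|^2\le1$, its mean squared distance from $\theta$ is at most $Cn/k^2$.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2k\rceil$ and $r_j=300\sqrt n\,2^{-j}$. For $1\le j\le J$, let $v_j$ be the median of $18(J-j)+1$ runs of Lemma~\ref{lem:vec} with parameter $2^j$. The total degree is $O(k)$. Say that stage $j$ fails if $\|v_j-\theta\|>r_j$. By Hoeffding's inequality, this has probability at most $8^{-(J-j)}$.

Set $\theta_0=0$, and let $\theta_j$ be the projection of $v_j$ onto the ball of radius $r_{j-1}$ about $\theta_{j-1}$. By induction, $\|\theta_j-\theta\|\le r_j$ as long as no stage has failed. If the first failure is at stage $j$, then
\[
\|\theta_J-\theta\|\le r_{j-1}+\sum_{i\ge j-1}r_i=6r_j .
\]
The mean squared error of $\theta_J$ is therefore at most $r_J^2+36\sum_{j\le J}8^{-(J-j)}r_j^2\le73r_J^2$. Output the projection of $\theta_J$ onto the unit ball, which contains $\theta$.
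\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $v$ be the median of $2k+3$ samples. Apply Lemma~\ref{lem:sim} to the experiment of Lemma~\ref{lem:mse}, using fresh samples of $(\xi-v)/(13\tau)$. This gives $(W,O)$ with $\|O\|\le1$. Return $W$ and $\hat\theta=v+13\tau O$. Part~1 holds conditionally on $v$, and hence unconditionally.

For part~2, put $\varrho=\|v-\theta\|$. Chebyshev's inequality and a union bound over subsets of the samples give
\[
\PP(\varrho>3r\tau)\le(2/r)^{2k+3}\qquad(r\ge2).
\]
Integrating this tail yields $\EE\varrho^2\le C\tau^2$ and $\EE[\varrho^2\mathbf 1\{\varrho>12\tau\}]\le C\tau^24^{-k}$. We always have $\|\hat\theta-\theta\|\le\varrho+13\tau$, which proves the unweighted bound.

If $\varrho\le12\tau$, then $\EE_Q\|\xi-v\|^2\le(13\tau)^2$, so Lemma~\ref{lem:mse} applies. Given $v$, the weighted law is a probability law. Therefore
\[
\EE\big[W\|\hat\theta-\theta\|^2\big]\le C\tau^2\frac n{k^2}+\EE\big[(\varrho+13\tau)^2\mathbf 1\{\varrho>12\tau\}\big]=O\Big(\tau^2\frac n{k^2}\Big).\qedhere
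\]
\end{proof}

\section{Analysis on the inner loop}\label{app:upper}
We use the following result~\cite[Lemma~1]{RSS}. Suppose a function is $\mu$-strongly convex on a closed convex set, and its unbiased stochastic gradients have second moment at most $B^2$. Then the $j$th iterate of projected stochastic gradient descent with step sizes $1/(\mu j)$ has mean squared distance at most $4B^2/(\mu^2j)$ from the minimizer. In Algorithm~\ref{alg}, this gives $\EE\|w_0-w^*\|^2\le C\tau^2$.

\subsection{Bias and variance}
\begin{lemma}\label{lem:alg}
There is a constant $C_1\ge2$ such that Algorithm~\ref{alg} makes at most $C_1kq$ queries and has mean squared error at most $e^{C_1k}/q$. Its bias for $E$ and its squared bias for $\nabla E$ are at most $Cn/(qk^2)$.
\end{lemma}
\begin{proof}
We have $\sum_jk_j\le J+k/(1-\sqrt\kappa)=O(k)$. This gives the query bound. It also shows that $W=W_1\cdots W_J$ satisfies $|W|\le e^{Ck}$.

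Let $\widetilde\EE$ refer to the process in which $w_0$ has its actual law and each $\hat g_j$ is drawn, given the past, from the weighted law of Proposition~\ref{prop:mean}. By part~1 of that proposition, this is an ordinary stochastic process. Successive conditioning gives $\EE[W\mid w_0,T_0]=1$ and
\begin{equation}\label{eq:mean}
\EE\hat T=\EE[WT_1]=\EE[W\,\Gamma(w_J)]=\widetilde\EE\,\Gamma(w_J).
\end{equation}

Put $e_j=\hat g_j-\nabla\cL(w_{j-1})$. The map $w\mapsto\mathrm{Proj}_Y(w-\eta\nabla\cL(w))$ fixes $w^*$. It is a $\kappa$-contraction on $Y$, since $1-2\eta\mu+\eta^2L^2=\kappa^2$. Hence, on every path,
\begin{equation}\label{eq:rec}
\|w_i-w^*\|\le\kappa^i\|w_0-w^*\|+\eta\sum_{j=1}^i\kappa^{i-j}\|e_j\| .
\end{equation}

\emph{Gradient bias.} Let $\varepsilon=\tau\sqrt n/k$. Proposition~\ref{prop:mean} gives $(\widetilde\EE\|e_j\|^2)^{1/2}\le C\varepsilon\kappa^{-(J-j)/2}$. Also $\kappa^{J-1}\le1/k$. Minkowski's inequality applied to~\eqref{eq:rec} yields
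\begin{equation}\label{eq:acc}
\widetilde\EE\big[\|w_{J-1}-w^*\|^2+\|w_J-w^*\|^2+\|e_J\|^2\big]\le C\varepsilon^2=O\Big(\frac n{qk^2}\Big).
\end{equation}
Since $\Gamma$ is Lipschitz, the bound on the gradient bias follows from~\eqref{eq:mean} and~\eqref{eq:acc}.

\emph{Value bias.} The last projection gives $\eta\langle\hat g_J,w_J-w^*\rangle\le\langle w_{J-1}-w_J,w_J-w^*\rangle$. By convexity and smoothness,
\[
0\le\cL(w_J)-\cL(w^*)\le\langle\nabla\cL(w_J),w_J-w^*\rangle\le\big((L+\eta^{-1})\|w_J-w_{J-1}\|+\|e_J\|\big)\|w_J-w^*\| .
\]
By~\eqref{eq:acc} and Cauchy--Schwarz, the right side has $\widetilde\EE$-mean at most $C\varepsilon^2$. Now apply~\eqref{eq:mean}.

\emph{Mean squared error.} Under the actual law, $\EE\|e_j\|^2\le C\tau^2$, so~\eqref{eq:rec} gives $\EE\|w_J-w^*\|^2\le C\tau^2$. Both $T_0$ and $T_1$ therefore have mean squared distance $O(1/q)$ from $\Gamma(w^*)$. The bound $|W|\le e^{Ck}$ completes the proof.
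\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We take $C_0\ge e^{2C_1}$ sufficiently large and distinguish three cases.

If $s<2C_1$, return a one-sample estimate of $\Gamma$ at any point of $Y$. By Lemma~\ref{lem:red}, its mean squared error is $O(1)$. This suffices because $\cR\ge s^{-2}$ is bounded below.

If $s\ge2C_1$ and $n\ge\Lambda$, run Algorithm~\ref{alg} with $k=1$ and $q=\lfloor s/4\rfloor$, replacing SignedMean by one batch estimate with weight $1$. This uses $4q$ queries. The proof of Lemma~\ref{lem:alg} applies with $\varepsilon=\tau$. It bounds the mean squared error, the value bias and the squared gradient bias by $O(1/s)$. Here $\cR=1/s$.

If $s\ge2C_1$ and $n<\Lambda$, run Algorithm~\ref{alg} with
\[
k=\Big\lfloor\frac{\min\{s,\log(sV)\}}{2C_1}\Big\rfloor,\qquad q=\Big\lfloor\frac s{C_1k}\Big\rfloor .
\]
Then $k\ge1$, $k\ge c\Lambda$ and $q\ge s/(2C_1k)$. By Lemma~\ref{lem:alg}, at most $s$ queries are made. The mean squared error is at most
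\[
2C_1k\,e^{C_1k}/s\le e^{2C_1k}/s\le V .
\]
The value bias and the squared gradient bias are $O(n/(sk))=O(\cR)$.
\end{proof}

\subsection{The inner budget}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:budget}]
For a constant $A>0$, the inequality $\cR(s,n,V)\le A/N$ holds exactly when
\[
s\ge N/A,\qquad\text{or}\qquad s^2\ge nN/A\ \text{ and }\ s\log(e+sV)\ge nN/A .
\]
For large $N$, the least such $s$ lies between $\sqrt{N/A}$ and $\lceil N/A\rceil$. In this range $\log(e+sV)=\Theta(\log(NV))$ and $V\ge1\ge C_0/s$. The least such $s$ therefore has the stated order. Theorems~\ref{thm:lower} and~\ref{thm:upper} place $s^*$ between the values obtained for two choices of $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:P}]
Evaluate the saddle objective at $(\hat w,\hat\lambda)$, replacing $G$ by its value on one further sample. This is an $(s+1)$-sample estimator of $E$ with bias at most $\delta$. Apply part~2 of Theorem~\ref{thm:lower} with $V=\infty$.
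\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
Let $\mathcal U$ be the span of the vectors $\nabla_yH_i$, so $\dim\mathcal U\le p$. The function $\cL$ separates along $\mathcal U\oplus\mathcal U^\perp$, and $w^*$ is its unconstrained minimizer. So the projection of $w^*$ onto $\mathcal U$ minimizes $\cL$ on $Y\cap\mathcal U$. The vector $\nabla_{(x,z)}\cL_\gamma$ is the same at both points. Apply Theorem~\ref{thm:upper} to the problem on $Y\cap\mathcal U$, projecting the sampled gradients in $y$ onto $\mathcal U$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.
\bibitem{Beals} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 2001.
\bibitem{BGP} J.~Blanchet, P.~Glynn and Y.~Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.
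\bibitem{CL} T.~Cai and M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.
\bibitem{Chen} X.~Chen, M.~Yang, Q.~Hu and T.~Yang. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. arXiv:2610.07290, 2026.
\bibitem{CHJ} A.~Cornelissen, Y.~Hamoudi and S.~Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. \emph{STOC}, 2022.
\bibitem{DW} A.~Drucker and R.~de~Wolf. Uniform approximation by (quantum) polynomials. \emph{Quantum Information and Computation}, 2011.
\bibitem{Gu} Z.~Gu, Q.~Wu and J.~Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
\bibitem{Jiang} L.~Jiang, Q.~Xiao, V.~Tenorio, F.~Real-Rojas, A.~Marques and T.~Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. arXiv:2406.10148, 2024.
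\bibitem{JH} J.~Jiao and Y.~Han. Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory}, 2020.
\bibitem{Jordan} S.~Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Physical Review Letters}, 2005.
\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.
\bibitem{Kwon} J.~Kwon, D.~Kwon and H.~Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NS} D.~Newman and H.~Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}. Birkh\"auser, 1964.
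\bibitem{NLW} H.~Nie, J.~Li and Z.~Wen. An augmented Lagrangian value function method for lower-level constrained stochastic bilevel optimization. arXiv:2509.24249, 2025.
\bibitem{Pan} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem{PWB} H.~Pashayan, J.~Wallman and S.~Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. \emph{Physical Review Letters}, 2015.
\bibitem{PW} C.~Phan and K.~Wang. Bridging constraints and stochasticity: A fully first-order method for stochastic bilevel optimization with linear constraints. arXiv:2511.09845, 2025.
\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.
\bibitem{SZ} A.~Sidford and C.~Zhang. Quantum speedups for stochastic optimization. \emph{NeurIPS}, 2023.
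\bibitem{Tang} L.~Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv preprint, 2025.
\bibitem{Yao} W.~Yao, C.~Yu, S.~Zeng and J.~Zhang. Constrained bi-level optimization: Proximal Lagrangian value function approach and Hessian-free algorithm. arXiv:2401.16164, 2024.
\bibitem{ZDW} Y.~Zhang, J.~Duchi and M.~Wainwright. Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research}, 2013.
\end{thebibliography}
\end{document}
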